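# Swap Regret in Multiscale Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiscale experts problem every expert has its own known loss range, and the regret against an expert should be proportional to that expert's range. We ask whether this principle survives when the comparator edits the learner's play, as in internal and swap regret. We show that it does, under full information and with regret measured on the learner's weights. An efficient algorithm keeps the regret for replacing expert $i$ by expert $j$ at order $\sigma_j\sqrt T$, up to a logarithm, however large the ranges of $i$ and of the other experts are. For a known horizon, the regrets for moving to a smaller expert can even all be held below a constant. For long horizons we determine the cost of this up to logarithmic factors: $\sigma_j$ must be replaced by the sum of the ranges up to $\sigma_j$. Finally, we consider general-sum games in which each player's loss is bounded by the range of its own action. With expected-loss feedback, uncoupled dynamics reduce the regret to $\sigma_j$ times a polynomial in the numbers of players and actions, times a logarithm of $T$ and of the ratio of the ranges.

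## 1 Introduction

**Multiscale learning.** There are $K\ge2$ experts with known scales $0<\sigma_1\le\dots\le\sigma_K$. In round $t$ a deterministic learner chooses a probability vector $\boldsymbol w_t\in\mathcal P(K)$. It then observes a loss vector $\boldsymbol\ell_t$ with $|\ell_{t,k}|\le\sigma_k$. Multiscale algorithms keep the regret against expert $j$ at order $\sigma_j\sqrt T$, up to logarithms [Foster et al., 2017, Cutkosky and Orabona, 2018, Bubeck et al., 2019, Chen et al., 2021]. For a prior $\boldsymbol\pi$, the MUSCADA algorithm of Pérez-Ortiz and Koolen [2022, Lemma B.1] has leading term of order $\sigma_j\sqrt{T\ln(\sigma_j/(\pi_j\sigma_1))}$, and the largest scale appears nowhere in its bound. They use this to solve zero-sum games at the scale of the equilibrium.

**Swap regret.** In general-sum games, convergence to correlated equilibria requires a stronger guarantee [Foster and Vohra, 1997]. For $S\subseteq[K]$, define

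$$R_t(S\to j)=\sum_{s\le t}\sum_{i\in S}w_{s,i}(\ell_{s,i}-\ell_{s,j}),\qquad N_t(S)=\sum_{s\le t}w_s(S),$$

where $w_s(S)=\sum_{i\in S}w_{s,i}$. The choice $S=[K]$ gives the usual, external regret. The choice $S=\{i\}$ gives the internal regret $R_t(i\to j)$. The swap regret against a map $\phi:[K]\to[K]$ is $R_t(\phi)=\sum_iR_t(i\to\phi(i))$.

*Can $R_T(i\to j)$ be bounded in terms of the scale of the target $j$ alone?*

The standard reductions do not give this. With multiscale subroutines, the reduction of Blum and Mansour [2007] bounds $R_T(\phi)$ by $\tilde O(\sum_i\sigma_{\phi(i)}\sqrt T)$, so it charges for the experts that $\phi$ leaves alone. The reduction of Stoltz and Lugosi [2005] bounds $R_T(i\to j)$ by $\tilde O(\max\{\sigma_i,\sigma_j\}\sqrt T)$, so it charges for the source. If there are two huge experts, both bounds on the regret for replacing one of them by expert 1 are huge. The difficulty is that each large expert must justify its own use: gains on one cannot offset losses on another.

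Our algorithm, MUSCLE (multiscale clearing), answers the question affirmatively.

**Theorem 1.1 (Only the target's scale matters).** *Fix a horizon $T$ and a positive prior $\boldsymbol\pi\in\mathcal P(K)$. Let $S$ be a singleton or $[K]$, and put*

$$L_{S,j}=\ln\frac{26\,\sigma_j}{\sigma_1\,\pi_j\,\pi(S)^2}.$$

*MUSCLE with Tuning A guarantees, for all losses, all such $S$, all $j$ and all $t\le T$,*

$$R_t(S\to j)\le15\,\sigma_j\sqrt{L_{S,j}\max\{N_t(S),\pi(S)T\}}\le15\,\sigma_j\sqrt{TL_{S,j}}.\tag{1}$$

*Consequently, for every map $\phi$,*

$$R_t(\phi)\le22\sqrt{T\sum_{i:\,\phi(i)\ne i}\sigma_{\phi(i)}^2L_{\{i\},\phi(i)}}.\tag{2}$$

For $S=[K]$, (1) has the order of MUSCADA's worst-case bound. For equal scales and a uniform prior, (2) is the classical $O(\sqrt{KT\ln K})$. Restarting on epochs of doubling length removes the need to know $T$ in (2) and in the last bound of (1), at the cost of a factor $3.5$.

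**One-sided regret.** Call a pair $i\to j$ *descending* if $i>j$ and *ascending* if $i<j$. A cautious learner may want essentially no regret on descending pairs, so that no expert ever does noticeably worse than a smaller one on the rounds where it is used. This is possible.

**Theorem 1.2 (Constant descending regret).** *Fix $T$ and $\varepsilon>0$. MUSCLE with Tuning B guarantees, for all losses and all $t\le T$, that $R_t(i\to j)<\varepsilon$ whenever $i>j$. For $i<j$ it guarantees*

$$R_t(i\to j)\le\varepsilon+29\Big(\sum_{k\le j}\sigma_k\Big)\sqrt{T\,\ln(\mathrm eK)\,\ln\big(K(1+2\sigma_jT/\varepsilon)\big)}.$$

**Theorem 1.3 (The sum of scales is necessary).** *Let $T\ge K^2$. Suppose that a learner guarantees $R_T(i\to i-1)\le\sigma_i\sqrt T/(200K^2)$ for all $i\ge2$ and all losses. Then, for every $j\ge2$, some loss sequence has*

$$R_T(1\to j)\ge\frac{\sqrt T}4\sum_{k=2}^j\sigma_k.$$

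Thus the worst ascending regret into $j$ in Theorem 1.2 is optimal up to logarithmic factors when $T\ge K^2$ and $\varepsilon\le\sigma_2\sqrt T/(200K^2)$. Constant descending regret costs only logarithms if the scales grow geometrically, and costs a factor of order $K$ if they are equal. With $K=2$, Theorem 1.3 also shows that $\sigma_j$ in (1) cannot be replaced by $\min\{\sigma_i,\sigma_j\}$.

**Games.** Consider $n\ge2$ players, each with between $2$ and $K$ actions and with its own ordered scales. The game is *multiscale* if a player who uses action $k$ has loss in $[-\sigma_k,\sigma_k]$, whatever the others do. In each round a player observes the expected loss of each of its actions against the others' mixed strategies. Let $\varrho$ be the largest ratio between two scales of the same player, and let $L_T=\ln(1+2K\varrho T)$.

**Theorem 1.4 (Fast rates at the target's scale).** *Suppose that all players of a multiscale game follow Figure 3. Then, for every $T$ and every player,*

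$$R_T(i\to j)<\frac{\sigma_1}K\quad(i>j),\qquad\sum_{i<j}\frac{\max\{R_T(i\to j),0\}}{\sigma_j}\le80\,nK^4L_T.$$

*In particular, $R_T(\phi)\le\sigma_1+80\,nK^4L_T\max_{i:\,\phi(i)>i}\sigma_{\phi(i)}$, where an empty maximum is zero.*

The average joint play is therefore an approximate correlated equilibrium in which deviating to $j$ gains at most $O(\sigma_jnK^4L_T/T)$.

**Earlier work.** We know of no earlier multiscale analysis of internal or swap regret. The comparator-adaptive bounds of Lu et al. [2025] and Hait et al. [2025] adapt to the sparsity of $\phi$ under a common loss range. Even-Dar et al. [2008] and Sani et al. [2014] obtain constant regret against one benchmark, whereas Theorem 1.2 protects $\binom K2$ pairs. In games, Anagnostides et al. [2022] obtain swap regret $O(nK^{5/2}\ln T)$, Tsuchiya et al. [2026] adapt to an unknown common range, and Liu et al. [2026] obtain constant individual regret. Those bounds are proportional to the largest payoff. Theorem 1.4 moves that payoff inside a logarithm, but depends more heavily on $K$ when the scales are equal.

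**Outline.** Section 2 describes MUSCLE and its two tunings. Section 3 treats games, and Section 4 discusses what remains open. The proofs are in Appendices A–E.

## 2 The MUSCLE Algorithm

In each round the algorithm chooses a *price* $\lambda_t\le\sigma_1$ together with the weights. For any prices,

$$R_t(S\to j)=\sum_{i\in S}\sum_{s\le t}w_{s,i}(\ell_{s,i}-\lambda_s)+\sum_{s\le t}w_s(S)(\lambda_s-\ell_{s,j}).\tag{3}$$

We assign a trader to each expert $k$. It earns $\lambda_t-\ell_{t,k}$ per unit of weight it holds. Trader $i$ never goes bankrupt, so its share of the first sum is at most its initial capital. This capital can be tiny even if $\sigma_i$ is huge. Trader $j$ controls the second sum, because a large value there would make it richer than is possible. The two scales are thereby separated.

Each trader keeps a finite set of *tests* $\alpha$. A test has an initial weight $\nu_\alpha$, a rate $\eta_\alpha$, and a *gate* $g_{t,\alpha}(\boldsymbol w)$. The gate is linear in $\boldsymbol w$, with coefficients in $[0,1]$ that are known before round $t$. A tuning also specifies a constant $\kappa\ge16$ and, for each trader and round, a leverage $\beta_{t,k}>0$, a threshold $\tau_{t,k}>0$ and a coin $c_{t,k}\in[-2,2]$.

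> **Figure 1: MUSCLE.** Each trader starts with $X_{0,\alpha}=\nu_\alpha$ for its tests. In round $t$:
>
> 1. Trader $k$ forms the stakes $h_{t,\alpha}(\boldsymbol w)=\eta_\alpha g_{t,\alpha}(\boldsymbol w)$ and their average $\bar h_{t,k}(\boldsymbol w)$ with weights proportional to $X_{t-1,\alpha}$. Its demand is $d_{t,k}(\boldsymbol w)=\beta_{t,k}\bar h_{t,k}(\boldsymbol w)$.
> 2. Find $(\boldsymbol w_t,\lambda_t)$ by Lemma 2.1, and play $\boldsymbol w_t$.
> 3. Observe $\boldsymbol\ell_t$. Trader $k$ sets $X_{t,\alpha}=X_{t-1,\alpha}(1+h_{t,\alpha}c_{t,k}-\kappa h_{t,\alpha}^2)$, with the stakes evaluated at $\boldsymbol w_t$.

Demands depend on the weights and need not sum to one. The price resolves this.

**Lemma 2.1 (Clearing).** *Let $D$ be a nonnegative $K\times K$ matrix and let $\tau_1,\dots,\tau_K>0$. In $O(K^3)$ arithmetic operations one can find $\boldsymbol w\in\mathcal P(K)$ and $\lambda\le\sigma_1$ such that, with $\boldsymbol d=D\boldsymbol w$:*

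1. *$w_k>d_k$ only if $k=1$ and $\lambda=\sigma_1$;*
2. *$w_k<d_k$ only if $\lambda\le-\tau_k$;*
3. *$w_k=0$ if $\lambda<-\tau_k$.*

Both tunings have $c_{t,k}\le0$ when $\lambda_t\le-\tau_{t,k}$, and $c_{t,1}\ge0$ when $\lambda_t=\sigma_1$. So a trader is rationed only when it cannot win, and is oversupplied only when it cannot lose. With $b=\min\{w_{t,k},d_{t,k}\}$, this reads

$$w_{t,k}\,c_{t,k}\ge b\,c_{t,k}\ge d_{t,k}\,c_{t,k}.\tag{4}$$

The next lemma turns a bound on a trader's utility into a bound for each of its tests. Define

$$\eta(\Lambda,v)=\min\Big\{\frac1\kappa,\sqrt{\frac{\Lambda}{(\kappa+9)v}}\Big\}.$$

**Lemma 2.2 (Betting).** *Fix a trader with $\sum_\alpha\nu_\alpha\le1$ and all rates at most $1/\kappa$. Suppose that real numbers $U_0,\dots,U_t$ and $\zeta\ge0$ satisfy*

$$U_s-U_{s-1}\ge\bar h_sc_s-\kappa\bar h_s^2-\zeta\qquad(s\le t).\tag{5}$$

*Let $\alpha$ be a test with rate $\eta(\Lambda,v)$, where $\Lambda\ge\ln(1/\nu_\alpha)+U_t-U_0+t\zeta$ and $v\ge\sum_{s\le t}g_{s,\alpha}$. Then*

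$$\sum_{s\le t}g_{s,\alpha}c_s\le2\sqrt{(\kappa+9)\Lambda v}.$$

Figure 2 gives the tunings. Tuning A uses a bounded utility, which keeps $T$ out of the logarithm. Tuning B gives each trader an additional account against every smaller expert.

> **Figure 2: Tunings for trader $k$.** Leverages, thresholds and gates are computed from the accounts before the round.
>
> **Tuning A.** Let $\kappa=16$ and $M=4\sqrt T$.
> - The account starts at $W_{0,k}=\pi_k\sigma_1\sqrt T/\sigma_k$ and increases by $w_{t,k}c_{t,k}$ in round $t$.
> - Set $\tau=\sigma_k$, $\;\beta=W(1+W/M)$ and $c=(\max\{\lambda,-\sigma_k\}-\ell_k)/\sigma_k$.
> - The tests are pairs $(S,v)$, where $S$ is a singleton or $[K]$, and $v=2^a\pi(S)T$ for $a=0,\dots,\lceil\log_2(1/\pi(S))\rceil$. They have gate $w(S)$, weight $\pi(S)^2/4$ and rate $\eta(L_{S,k},v)$.
>
> **Tuning B.** Let $m=\ln(\mathrm eK)$ and $\kappa=16m$. Write $\ell_{t,0}=\lambda_t$.
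> - For $0\le j<k$, the account $W_j$ starts at $\varepsilon$ and increases by $w_{t,k}(\ell_{t,j}-\ell_{t,k})$ in round $t$.
> - Let $U(\boldsymbol W)=\ln W_0-\frac1m\ln\sum_{j=1}^{k-1}W_j^{-m}$, omitting the second term if $k=1$. Put $u_j=\partial U/\partial W_j$, $\;\bar u=\sum_{j=0}^{k-1}u_j$ and $P_{kj}=u_j/\bar u$.
> - Set $\tau=2\sigma_k/P_{k0}$, $\;\beta=1/(2\sigma_k\bar u)$ and
> $$c=\frac1{2\sigma_k}\Big(P_{k0}\max\{\lambda,-\tau\}+\sum_{1\le j<k}P_{kj}\ell_j-\ell_k\Big).$$
> - Let $G_{jk}$ be the probability that the descending Markov chain with transitions $P$, started at $j$ and absorbed at $0$, visits $k$. The tests are pairs $(i,j)\in[K]^2$. They have gate $w_iG_{jk}$, weight $K^{-2}$ and rate $\eta(\Lambda_k,T)$, where $\Lambda_k=2\ln(K(1+2\sigma_kT/\varepsilon))$.

The traders are built from known parts: coin betting [Orabona and Pál, 2016], the Prod update [Cesa-Bianchi et al., 2007], mixing over rates [Koolen and van Erven, 2015], and learning the betting fraction with a second learner [Cutkosky and Sarlós, 2019]. The price is related to the normalizer in weighted-entropy methods and to the constraint reduction of Cutkosky and Orabona [2018]. What we add is the accounting (3) and the way the market is cleared.

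## 3 Multiscale Games

For fast rates we use a second algorithm, which places an optimistic logarithmic barrier on each internal regret.

> **Figure 3: Dynamics for one player.** Let $C=40nK^2$. For $i\ne j$, let $r_{t,ij}=w_{t,i}(\ell_{t,i}-\ell_{t,j})$ and $r_{0,ij}=0$, and define the slack
> $$\theta_{ij}(y)=\begin{cases}C\sigma_j+\max\{-y,0\},&i<j,\\ \sigma_1/K-y,&i>j.\end{cases}$$
> In round $t$, play the stationary distribution $\boldsymbol w_t$ of the continuous-time Markov chain with rates
> $$q_{t,ij}=1/\theta_{ij}\big(R_{t-1}(i\to j)+r_{t-1,ij}\big).$$

Descending rates can be arbitrarily large. However, the stationary flow down across a cut equals the flow up across it, and ascending rates are capped at the scale of their targets. This makes every barrier stable, with no ratio of scales appearing. The proof then follows the path-length method of Syrgkanis et al. [2015] and Anagnostides et al. [2022]. From the latter we take the use of nonnegative regret and of the Markov chain tree theorem.

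Now consider the zero-sum games of Pérez-Ortiz and Koolen [2022], where $|A_{ij}|\le\min\{\sigma^{\rm row}_i,\sigma_j^{\rm col}\}$. Let $\bar{\boldsymbol w}^{\rm row}$ and $\bar{\boldsymbol w}^{\rm col}$ be the average strategies after $T$ rounds.

**Corollary 3.1.** *If both players follow Figure 3, then for all $T$, $i$ and $j$,*

$$(\bar{\boldsymbol w}^{\rm row})^\top A\boldsymbol e_j-\boldsymbol e_i^\top A\bar{\boldsymbol w}^{\rm col}\le161\,K^4L_T\,\frac{\sigma_i^{\rm row}+\sigma_j^{\rm col}}T.$$

*Suppose also that the saddle point is unique, and let $\sigma_{\rm real}$ be the largest scale in its support. Then the gap, which is the maximum of the left side over $i$ and $j$, is at most $322K^4L_T\sigma_{\rm real}/T$ for all sufficiently large $T$.*

This improves their asymptotic rate $O(\sigma_{\rm real}/\sqrt T)$. It does not settle their Conjecture A.4, which concerns optimistic MUSCADA and has no factor $\ln T$.

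## 4 Discussion

The multiscale principle extends to internal and swap regret: the learner pays only for the scales of the experts to which weight is moved. Protecting all descending pairs changes the cost from the target's scale to the sum of the scales up to it.

We have not shown that the logarithmic factors are optimal, and the factor $K^4$ in Theorem 1.4 can probably be reduced. We do not know whether the largest scale can be removed from $L_T$. It is also open whether Theorem 1.1 can be combined with MUSCADA's constant pseudoregret under Massart's condition.

## A Algorithm Analysis

We repeatedly use the inequality $\ln(1+x)\ge x-x^2$, valid for $x\ge-1/2$.

### A.1 Clearing, proof of Lemma 2.1

Process the indices in order of nonincreasing $\tau_k$. Maintain a set $J$ of processed indices, initially empty, such that $I-D_{JJ}$ has a nonnegative inverse. For the next index $k$, define $\boldsymbol x\ge0$ by

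$$x_k=1,\qquad \boldsymbol x_J=(I-D_{JJ})^{-1}D_{Jk},$$

with zeros elsewhere. Then $(D\boldsymbol x)_j=x_j$ for all $j\in J$.

If $(D\boldsymbol x)_k\ge1$, output $\boldsymbol w\propto\boldsymbol x$ and $\lambda=-\tau_k$. Indices in $J$ have $w_j=d_j$ and $\lambda\ge-\tau_j$. Index $k$ has $w_k\le d_k$. All remaining indices have $w_j=0$ and $\lambda\le-\tau_j$. The three conditions follow.

Otherwise the Schur complement $1-(D\boldsymbol x)_k$ is positive. The block inversion formula then shows that the invariant holds for $J\cup\{k\}$, and it updates the inverse in $O(K^2)$ operations.

If $J$ reaches $[K]$, output $\boldsymbol w\propto(I-D)^{-1}\boldsymbol e_1$ and $\lambda=\sigma_1$. Now $\boldsymbol w-D\boldsymbol w$ is a positive multiple of $\boldsymbol e_1$, so the conditions hold again. ∎

### A.2 Betting, proof of Lemma 2.2

For a stake $h\le1/\kappa$, the quantity $y=hc-\kappa h^2$ satisfies $|y|\le3h\le3/16$. Hence every $X_{s,\alpha}$ is positive, and

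$$\ln(1+y)\ge hc-(\kappa+9)h^2.$$

By Jensen's inequality and (5),

$$\frac{\sum_\alpha X_{s,\alpha}}{\sum_\alpha X_{s-1,\alpha}}\le1+\bar h_sc_s-\kappa\bar h_s^2\le \mathrm e^{U_s-U_{s-1}+\zeta}.$$

Thus $\ln X_{t,\alpha}\le U_t-U_0+t\zeta$. Combine the two bounds and use $g^2\le g$ to obtain

$$\sum_{s\le t}g_{s,\alpha}c_s\le\frac\Lambda{\eta_\alpha}+(\kappa+9)\eta_\alpha v.$$

This is the claim if $\eta_\alpha=\sqrt{\Lambda/((\kappa+9)v)}$. Otherwise $v\le(\kappa+9)\Lambda$, and the trivial bound $\sum_sg_{s,\alpha}c_s\le2v$ suffices. ∎

## B Tuning A, Proof of Theorem 1.1

The coins lie in $[-2,2]$ and have the signs required for (4). We first verify (5) for the utility $U(W)=\ln(W/(W+M))$, whose derivative is $1/\beta$.

Fix a trader and a round, and assume inductively that $W>0$. Let $b=\min\{w,d\}$. If $W\le M$, then $b/W\le2\bar h$. If $W>M$, then $b/W\le1/M$. In either case

$$b/W\le\max\{2\bar h,1/M\}\le1/4.$$

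By (4), the new account is $W+wc\ge W+bc\ge W/2>0$. Moreover,

$$\begin{aligned}
U(W+wc)-U(W)&\ge\ln\Big(1+\frac{bc}W\Big)-\ln\Big(1+\frac{bc}{W+M}\Big)\\
&\ge U'(W)\,bc-\Big(\frac{bc}W\Big)^2\\
&\ge\bar hc-16\bar h^2-\frac1{4T}.
\end{aligned}$$

The last step uses $bc\ge dc$, $U'(W)d=\bar h$ and $M^2=16T$. So (5) holds with $\zeta=1/(4T)$.

**First sum in (3).** A trader has weight zero whenever its price is clipped. Therefore $\sigma_iw_{s,i}c_{s,i}=w_{s,i}(\lambda_s-\ell_{s,i})$, and positivity of $W_{t,i}$ gives

$$\sum_{s\le t}w_{s,i}(\ell_{s,i}-\lambda_s)<\pi_i\sigma_1\sqrt T.\tag{6}$$

**Second sum in (3).** Each set $S$ has at most $2/\pi(S)$ tests, so the test weights sum to at most $\sum_S\pi(S)/2=1$. Since $U<0$, trader $j$ satisfies

$$U(W_{t,j})-U(W_{0,j})\le\ln\Big(1+\frac{4\sigma_j}{\pi_j\sigma_1}\Big)\le\ln\frac{5\sigma_j}{\pi_j\sigma_1}.$$

Because $20\,\mathrm e^{1/4}<26$, the value $\Lambda=L_{S,j}$ meets the condition of Lemma 2.2.

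Put $\hat N=\max\{N_t(S),\pi(S)T\}$. Some test $(S,v)$ has $\hat N\le v\le2\hat N$. Clipping only raises the coin, so the lemma gives

$$\sum_{s\le t}w_s(S)(\lambda_s-\ell_{s,j})\le\sigma_j\sum_{s\le t}w_s(S)c_{s,j}\le10\sigma_j\sqrt{2L_{S,j}\hat N}.$$

By (6), the first sum in (3) is at most $\pi(S)\sigma_1\sqrt T\le\sigma_j\sqrt{\hat N}$. Since $10\sqrt2+1/\sqrt{\ln26}<15$, we obtain (1).

For (2), sum (1) over the experts moved by $\phi$. Then apply the Cauchy–Schwarz inequality, using $\sum_i\max\{N_t(\{i\}),\pi_iT\}\le2T$. ∎

## C Tuning B, Proof of Theorem 1.2

Fix trader $k$ and a round, and assume inductively that its accounts are positive. Since $P_{k0}\max\{\lambda,-\tau\}\in[-2\sigma_k,\sigma_k]$, the coin lies in $[-2,2]$. It is nonpositive for $\lambda\le-\tau$. For $k=1$ and $\lambda=\sigma_1$ it is nonnegative. Hence (4) holds.

**Stability.** Let $b=\min\{w_k,d_k\}$ and $y_j=b(\ell_j-\ell_k)/W_j$ for $0\le j<k$. If $b=w_k$, account $j$ becomes $W_j(1+y_j)$. Otherwise $k=1$ and $\lambda=\sigma_1$, and the only account becomes at least $W_0(1+y_0)$.

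If $b>0$, then $|\lambda|\le\tau$. Consequently

$$|y_0|\le d_k(\tau+\sigma_k)u_0=\bar h\,\frac{P_{k0}(\tau+\sigma_k)}{2\sigma_k}\le\frac32\bar h.$$

For $k\ge2$ and $1\le j<k$, put $x_j=1/W_j$. The power mean inequality gives

$$\bar u\ge\frac{\sum_jx_j^{m+1}}{\sum_jx_j^m}\ge\Big(\frac1{k-1}\sum_jx_j^m\Big)^{1/m}\ge\frac{\max_jx_j}{\mathrm e}.$$

It follows that $|y_j|\le2\sigma_kd_k/W_j=\bar h/(\bar uW_j)\le\mathrm e\bar h$.

Since $\bar h\le1/16$, all the $y_j$ lie in $[-1/2,1/2]$, and the accounts remain positive. Positivity of the accounts $j\ge1$ is the descending bound of the theorem. Positivity of account $0$ gives

$$\sum_{s\le t}w_{s,k}(\ell_{s,k}-\lambda_s)<\varepsilon.\tag{7}$$

**Utility.** For $k\ge2$, let $a_j\propto W_j^{-m}$ be a probability vector on $1\le j<k$, so that $u_j=a_j/W_j$. Hoeffding's lemma states that $\ln\mathbf E\,\mathrm e^{-my}\le-m\mathbf Ey+m^2Y^2/2$ when $|y|\le Y$. Together with $\ln(1+y)\ge y-y^2$, it gives

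$$-\frac1m\ln\sum_ja_j(1+y_j)^{-m}\ge\sum_ja_jy_j-\Big(\frac m2+1\Big)\mathrm e^2\bar h^2.$$

Also $\ln(1+y_0)\ge y_0-\frac94\bar h^2$. Since $b=0$ whenever the price is clipped, the linear terms add up to

$$b\sum_{j=0}^{k-1}u_j(\ell_j-\ell_k)=2\sigma_k\bar u\,bc\ge2\sigma_k\bar u\,d_kc=\bar hc.$$

The quadratic terms total at most $16m\bar h^2$. So (5) holds with $\zeta=0$, including for $k=1$.

Each account starts at $\varepsilon$ and stays below $\varepsilon+2\sigma_kT$. The function $U$ is increasing, and multiplying all accounts by $z\ge1$ adds at most $2\ln z$ to it. Thus $U_t-U_0\le2\ln(1+2\sigma_kT/\varepsilon)$. Lemma 2.2 applies with $\Lambda=\Lambda_k$ and $v=T$, and yields

$$\sum_{s\le t}w_{s,i}G_{s,jk}\,c_{s,k}\le10\sqrt{m\Lambda_kT}\qquad\text{for all }i,j.\tag{8}$$

**Conclusion.** In any round, telescope the losses along the chain from $j$ to $0$ and take expectations. This gives

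$$\lambda-\ell_j=\sum_{k=1}^jG_{jk}\Big(\sum_{j'=0}^{k-1}P_{kj'}\ell_{j'}-\ell_k\Big)\le\sum_{k=1}^j2\sigma_kG_{jk}c_k.$$

Insert this into (3) with $S=\{i\}$. By (7), (8) and $\Lambda_k\le\Lambda_j$,

$$R_t(i\to j)\le\varepsilon+20\sqrt{m\Lambda_jT}\sum_{k\le j}\sigma_k.$$

The theorem follows because $20\sqrt2<29$. ∎

## D Lower Bound, Proof of Theorem 1.3

Let $\delta=1/\sqrt T\le1/K$, $\mu_1=0$ and $\mu_k=\mu_{k-1}-\delta\sigma_k/2$. Consider the losses

$$\ell_{t,k}=\mu_k+\tfrac12\sigma_k\xi_{t,k},\qquad\xi_{t,k}\in\{-1,1\}.$$

They are admissible because $|\mu_k|\le\delta K\sigma_k/2\le\sigma_k/2$. Under $\mathbf P$, all signs are independent and uniform. For $i\ge2$, let $\mathbf P_i$ be the same law except that each $\xi_{t,i}$ has mean $\delta$. Under $\mathbf P_i$, experts $i$ and $i-1$ have equal mean loss.

Put $a=\sigma_i\sqrt T$ and $\epsilon=a/(200K^2)$. The process $Z_t=\epsilon-R_t(i\to i-1)$ is a $\mathbf P_i$-martingale. By hypothesis $Z_T\ge0$, so every $Z_t$ is nonnegative.

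Let $\tau$ be the first time that $Z_t\ge a$, or $T$ if there is no such time. Then $\mathbf E_iZ_\tau=\epsilon$, and hence $\mathbf P_i(\tau<T)\le\epsilon/a$. Since $T\ge4$, we have $Z_\tau\le a+2\sigma_i\le2a$, so $\mathbf E_iZ_\tau^2\le2a\epsilon$.

The increment of $Z$ in round $t$ has conditional variance at least $\frac14(1-\delta^2)\sigma_i^2w_{t,i}^2\ge\frac3{16}\sigma_i^2w_{t,i}^2$. Splitting the rounds at $\tau$,

$$\mathbf E_i\Big[\frac1T\sum_{t\le T}w_{t,i}^2\Big]\le\frac{16}3\cdot\frac{2a\epsilon}{\sigma_i^2T}+\frac\epsilon a\le\frac{12\epsilon}a.$$

The likelihood ratio satisfies $\mathbf E_i[(\mathrm d\mathbf P/\mathrm d\mathbf P_i)^2]=(1-\delta^2)^{-T}\le4$. By the Cauchy–Schwarz and Jensen inequalities,

$$\mathbf E\Big[\frac1T\sum_{t\le T}w_{t,i}\Big]\le\sqrt{\frac{48\epsilon}a}\le\frac1{2K}.$$

This holds for every $i\ge2$, so $\mathbf E\sum_{t\le T}w_{t,1}\ge T/2$. Finally,

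$$\mathbf E\,R_T(1\to j)=(\mu_1-\mu_j)\,\mathbf E\sum_{t\le T}w_{t,1}\ge\frac{\sqrt T}4\sum_{k=2}^j\sigma_k.$$

Some realization attains at least this value. ∎

## E Games

### E.1 Proof of Theorem 1.4

Fix a player. We suppress the pair $ij$ where possible, writing $R_t$ for $R_t(i\to j)$. Define

$$z_t=\frac1{\theta(R_t)},\qquad F_{t,ij}=w_{t,i}\,q_{t,ij}\,\sigma_{\max\{i,j\}},\qquad\delta=\frac{2K}C\le\frac1{80}.$$

We use the following lemma, which is proved afterwards.

**Lemma E.1 (Stability).** *For any admissible losses, all $q_t$ and $z_t$ are finite and positive, and*

$$\sum_{i\ne j}F_{t,ij}^2\le\frac{K^3}{C^2},\qquad\Big|\frac{q_t}{z_t}-1\Big|\le3\delta,\qquad\Big|\ln\frac{q_{t+1}}{q_t}\Big|\le5\delta.$$

Positivity of $z_T$ is the descending bound of the theorem. We turn to the ascending bound.

**Potential.** Let $b=\theta(0)$ and $f_y(q)=q(y-b)+\ln(bq)+1$. Let $\Psi(y)$ be the maximum of $f_y$ over $q\in(0,1/b]$ for an ascending pair, and over $q>0$ for a descending pair. When $\theta(y)>0$, the maximizer is $1/\theta(y)$. Hence $\Psi(y)=y/b$ for an ascending pair with $y\ge0$, and $\Psi(y)=-\ln(1-y/b)$ otherwise.

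Put $B(u,v)=u/v-1-\ln(u/v)$. First-order optimality gives $f_y(u)\le\Psi(y)-B(u,1/\theta(y))$ for every feasible $u$. Apply this at $y=R_{t-1}+r_{t-1}$ with $u=z_t$, and then at $y=R_{t-1}$ with $u=q_t$. The result is

$$\Psi(R_t)-\Psi(R_{t-1})\le q_tr_t+(z_t-q_t)(r_t-r_{t-1})-B(z_t,q_t)-B(q_t,z_{t-1}).$$

We treat the terms in turn.

- Stationarity of $\boldsymbol w_t$ gives $\sum_{i\ne j}q_{t,ij}r_{t,ij}=0$.
- The slack $\theta$ is 1-Lipschitz and $z_t\le2q_t$. So $|z_t-q_t|\le2q_t^2|r_t-r_{t-1}|$.
- We have $B(u,v)\ge\frac13\ln^2(u/v)$ when $|\ln(u/v)|\le1$. By Lemma E.1, for $t\ge2$ this gives $B(z_{t-1},q_{t-1})+B(q_t,z_{t-1})\ge\frac16\ln^2(q_t/q_{t-1})$.

Write $\gamma_t^2=\sum_{i\ne j}\ln^2(q_{t,ij}/q_{t-1,ij})$. Summing over pairs and rounds, and using $\Psi(0)=0$,

$$\sum_{i\ne j}\Psi_{ij}(R_T)\le2\sum_{t=1}^T\sum_{i\ne j}q_{t,ij}^2(r_{t,ij}-r_{t-1,ij})^2-\frac16\sum_{t=2}^T\gamma_t^2.\tag{9}$$

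**Prediction errors.** The Markov chain tree theorem [Anantharam and Tsoucas, 1989] states that $w_{t,i}$ is proportional to the sum, over spanning trees directed towards $i$, of the product of the rates on the tree's edges. A tree has at most one edge leaving each vertex. Between rounds $t-1$ and $t$, each product therefore changes by a factor in $[\mathrm e^{-x},\mathrm e^x]$, where

$$x=\sum_i\max_{j\ne i}\Big|\ln\frac{q_{t,ij}}{q_{t-1,ij}}\Big|\le\min\{\sqrt K\gamma_t,\,5K\delta\}.$$

Since $5K\delta\le1/8$, it follows that

$$|w_{t-1,i}/w_{t,i}-1|\le\mathrm e^{2x}-1\le3\sqrt K\gamma_t,\qquad\|\boldsymbol w_t-\boldsymbol w_{t-1}\|_1\le3\sqrt K\gamma_t.$$

Use superscripts for players, and let $\Gamma_t^2=\sum_p(\gamma_t^p)^2$. The $\ell_1$ distance between product distributions is at most the sum of the distances between their factors. For player $p$ this gives

$$|\ell_{t,k}-\ell_{t-1,k}|\le3\sqrt K\sigma_k\sum_{p'\ne p}\gamma_t^{p'}.$$

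For $t\ge2$, decompose

$$r_{t,ij}-r_{t-1,ij}=w_{t,i}\big[(\ell_{t,i}-\ell_{t-1,i})-(\ell_{t,j}-\ell_{t-1,j})\big]+(w_{t,i}-w_{t-1,i})(\ell_{t-1,i}-\ell_{t-1,j}).$$

The preceding bounds yield

$$q_{t,ij}|r_{t,ij}-r_{t-1,ij}|\le6F_{t,ij}\sqrt K\sum_{p'}\gamma_t^{p'}\le6F_{t,ij}\sqrt{nK}\,\Gamma_t.$$

By Lemma E.1, round $t\ge2$ contributes at most $72nK^4\Gamma_t^2/C^2\le\Gamma_t^2/(12n)$ to the positive term in (9). Round 1 contributes at most $8K^3/C^2\le1$.

**Conclusion.** For player $p$, define

$$Y^p=\sum_{i<j}\frac{\max\{R_T(i\to j),0\}}{C\sigma_j},\qquad\Pi^p=\sum_{t=2}^T(\gamma^p_t)^2,$$

and let $\Pi=\sum_p\Pi^p$. Every pair has $b\ge\sigma_1/K$ and $|R_T|\le2\varrho\sigma_1T$. So the left side of (9) is at least $Y^p-K(K-1)L_T$. As $L_T\ge1$, we obtain

$$0\le Y^p\le K^2L_T+\frac\Pi{12n}-\frac{\Pi^p}6.$$

Summing over players gives $\Pi\le12nK^2L_T$. Substituting back gives $Y^p\le2K^2L_T$, which is the ascending bound.

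The bound on $R_T(\phi)$ follows because $\phi$ uses at most $K$ descending pairs. ∎

*Proof of Lemma E.1.* We show by induction that all $q_t$ are finite and positive and satisfy $q_t|r_{t-1}|\le2\delta$. This is clear for $t=1$. Assume it for round $t$.

For $i<j$, the cap on the rate gives $F_{t,ij}\le w_{t,i}/C$. For a fixed $i\ge2$, stationarity balances the flow across the cut between the indices below $i$ and the rest. Therefore

$$\sum_{j<i}w_{t,i}q_{t,ij}\le\sum_{k<i\le k'}w_{t,k}q_{t,kk'}\le\frac K{C\sigma_i}.$$

Thus $\sum_{j<i}F_{t,ij}\le K/C$, and

$$\sum_{i\ne j}F_{t,ij}^2\le\frac K{C^2}+\frac{(K-1)K^2}{C^2}\le\frac{K^3}{C^2}.$$

Every pair also satisfies $q_t|r_t|\le2F_t\le\delta$. Since $\theta$ is 1-Lipschitz,

$$|q_t\,\theta(R_t)-1|\le q_t|r_t-r_{t-1}|\le3\delta,\qquad|q_t\,\theta(R_t+r_t)-1|\le q_t|2r_t-r_{t-1}|\le4\delta.$$

Hence $z_t$ and $q_{t+1}$ are finite and positive, and they obey the stated bounds. In particular $q_{t+1}\le2q_t$, so $q_{t+1}|r_t|\le2\delta$. This completes the induction. ∎

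### E.2 Zero-sum games, proof of Corollary 3.1

Apply Theorem 1.4 with $n=2$ and a constant map $\phi$. Each player's external regret against its action $k$ is at most $161K^4L_T\sigma_k$. The left side of the first claim equals the row player's regret against $i$ plus the column player's regret against $j$, divided by $T$. This proves that claim.

For the second claim we follow Pérez-Ortiz and Koolen [2022, Section A.4]. The gap tends to zero, so the average strategies converge to the unique saddle point. Every matrix game has a saddle point at which all pure best responses have positive probability [Goldman and Tucker, 1956]. By uniqueness, every action outside the support is therefore strictly worse than a best response at our saddle point. For all sufficiently large $T$, the maximum defining the gap is then attained within the support, where $\sigma_i^{\rm row}+\sigma_j^{\rm col}\le2\sigma_{\rm real}$. ∎
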